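# A short convergence proof for a partial inexact proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the main theorem of Chen, Li and Zhang on their partial inexact proximal point method. The search direction is the gap, with its two blocks exchanged, between points of two sets whose intersection is the solution set. This gives their contraction inequality in a few lines, for monotone data and all admissible parameters. Suppose also that the data are continuous, that a primal-dual solution exists, that the exact subproblem is always solvable, and that the proximal parameters are bounded. Then the corrected variables converge to a solution, and so does the remaining variable if the exact subproblem determines it uniquely. Two examples show that the conditions of boundedness and uniqueness, which the original statement omits, cannot simply be dropped.

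**Keywords:** Convex programming; Structured variational inequality; Alternating direction method; Projective splitting; Fejér monotonicity

(2010 MSC 65K10, 90C25, 90C33)

## 1 Introduction

Let $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ be nonempty closed convex sets, and let $A\in\mathbf R^{m\times n}$. We are concerned with the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax=y,\ x\in X,\ y\in Y\}.\tag{1}$$

Write $f$ and $g$ for the gradients of $\theta_1$ and $\theta_2$. With a multiplier $\lambda$ for the constraint, the optimality conditions ask for $w=(x,y,\lambda)\in X\times Y\times\mathbf R^m$ such that

$$\begin{cases}(x'-x)^T(f(x)-A^T\lambda)\ge0,&\forall x'\in X,\\ (y'-y)^T(g(y)+\lambda)\ge0,&\forall y'\in Y,\\ Ax=y.\end{cases}\tag{2}$$

We work with (2), where $f$ and $g$ may be monotone maps that are not gradients.

The alternating direction method [1] handles the two inequalities of (2) in turn. Ye and Yuan [2] added a correction with a computed stepsize, and He *et al.* [3] replaced both subproblems by projections. The method of Chen, Li and Zhang [4] solves the $x$-subproblem exactly and uses one projection for $y$. Its main result, Theorem 4.4 of [4], is a contraction inequality, followed by the assertion that the iterates converge. The inequality is derived from three lemmas. For the convergence, the reader is referred to the analysis of a different algorithm in [5].

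The geometry used below comes from projective splitting. Eckstein and Svaiter [6] described the primal-dual solutions by two monotone graphs and built a separating halfspace from one point of each. Linear maps were included in [7] and forward steps in [8]. Correction by projection onto such a halfspace is older, see e.g. [9], and general convergence theories for it are given in [10,11]. A streamlined two-graph proof for the Douglas-Rachford method appears in [12].

Our observation is that the direction of [4] can be read off from two such points. One subtraction then replaces the chain of inequalities (9)–(17) of [4]. The same two points show that a cluster point is a solution, because they approach it from within two closed sets. This step needs no bound on the $x$-iterates, no rank condition, no eigenvalue estimate and no maximal monotonicity theorem. None of the results of [4–12] is used in the proofs.

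We prove the inequality exactly as stated in [4]. The convergence assertion is false if read with no conditions, as Section 5 shows. Under the standing assumptions of Section 2, we prove it when the proximal parameters $s_k$ are bounded and, for the $x$-component, when the exact subproblem has a unique solution.

We write $v=(y,\lambda)$, and similarly $v^k$, $\tilde v^k$ and $v^*$. The solution set of (2) is $W^*$, and $V^*=\{v\mid (x,v)\in W^*\text{ for some }x\}$.

Section 2 introduces the two sets and Section 3 recalls the method. Section 4 contains the proof, Section 5 the examples, and Section 6 a summary.

## 2 Preliminaries

All norms are Euclidean. The projection onto a nonempty closed convex set $\Omega$ is characterized by

$$u=P_\Omega(z)\iff u\in\Omega\ \text{ and }\ (u'-u)^T(u-z)\ge0,\quad\forall u'\in\Omega.\tag{3}$$

Fix $\beta>0$. The *exact subproblem* at $(y,\lambda)$ is to find $\tilde x\in X$ such that

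$$(x'-\tilde x)^T(f(\tilde x)-A^T\tilde\lambda)\ge0,\quad\forall x'\in X,\qquad\text{where }\tilde\lambda=\lambda-\beta(A\tilde x-y).\tag{4}$$

**Assumption 1** The map $f$ is continuous and monotone on $X$. The map $g$ is continuous on $Y$ and monotone on its domain, which contains $Y$ and the iterates $y^k$.

**Assumption 2** $W^*$ is nonempty.

**Assumption 3** Subproblem (4) has a solution at every $(y,\lambda)$.

These describe the setting of [4], with Lipschitz continuity weakened to continuity. The method evaluates $g$ at points $y^k$ that may lie outside $Y$, and a gradient of a convex function is monotone wherever it is defined. Assumption 2 is the solvability assumption of [4], where the problems with and without a multiplier are identified. Assumption 3 is implicit there, since it says that the method can be started from any point. On the need for such an assumption, see [13].

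Define two subsets of $\mathbf R^m\times\mathbf R^m$:

$$\begin{aligned}\mathcal F&=\{(Ax,\lambda)\mid x\in X,\ (x'-x)^T(f(x)-A^T\lambda)\ge0,\ \forall x'\in X\},\\ \mathcal G&=\{(y,\lambda)\mid y\in Y,\ (y'-y)^T(g(y)+\lambda)\ge0,\ \forall y'\in Y\}.\end{aligned}$$

By definition, $V^*=\mathcal F\cap\mathcal G$.

**Lemma 2.1** The product $(y-y')^T(\lambda-\lambda')$ is nonnegative for any two points of $\mathcal F$ and nonpositive for any two points of $\mathcal G$. Both sets are closed.

**Proof** Take $(Ax,\lambda),(Ax',\lambda')\in\mathcal F$. Test each defining inequality at the other point and add:

$$(Ax-Ax')^T(\lambda-\lambda')\ge(x-x')^T(f(x)-f(x'))\ge0.$$

The same computation with $-I$ in place of $A$ handles $\mathcal G$, which is closed by continuity of $g$.

If $(y,\lambda)$ is in the closure of $\mathcal F$, solve (4) there. Then $(A\tilde x,\tilde\lambda)\in\mathcal F$, so

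$$0\le(A\tilde x-y)^T(\tilde\lambda-\lambda)=-\beta\|A\tilde x-y\|^2.$$

Hence $(y,\lambda)=(A\tilde x,\tilde\lambda)\in\mathcal F$. ∎

The last step is the easy direction of Minty's theorem [14].

## 3 Method for solving (2)

For $\theta\in(0,1)$ and $s_k>0$, put

$$M=\begin{bmatrix}(s_k+\beta)I&I\\ I&\beta^{-1}I\end{bmatrix},\qquad M_1=\begin{bmatrix}((1-\theta)s_k+\beta)I&I\\ I&\beta^{-1}I\end{bmatrix}.$$

Let $\delta_1$ be the smallest eigenvalue of $M_1$. These quantities depend on $k$.

**Algorithm 3.1** ([4])

Step 0. Choose $v^0$, $\beta>0$, $\theta\in(0,1)$ and $\gamma\in(0,2)$.

Steps 1 and 2. Obtain $\tilde x^k$ and $\tilde\lambda^k$ by solving (4) at $v^k$.

Step 3. Compute

$$\tilde y^k=P_Y\Big\{y^k-\frac1{s_k}\big[g(y^k)+\tilde\lambda^k-\beta(A\tilde x^k-y^k)\big]\Big\},$$

with $s_k>0$ chosen so that $\xi_y^k=g(y^k)-g(\tilde y^k)+\beta(y^k-\tilde y^k)$ satisfies

$$\|\xi_y^k\|\le\theta s_k\|y^k-\tilde y^k\|.\tag{5}$$

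Step 4. Stop if $\tilde v^k=v^k$.

Step 5. Set $x^{k+1}=\tilde x^k$ and $v^{k+1}=v^k-\gamma\alpha_k^*d^k$, where

$$d^k=M(v^k-\tilde v^k)-(\xi_y^k,0),\qquad\varphi_k=(v^k-\tilde v^k)^Td^k,\qquad\alpha_k^*=\varphi_k/\|d^k\|^2.$$

In [4], Step 1 is written as a projection equation, which is equivalent to (4) by (3), and $\gamma$ is restricted to $[1,2)$. No update of $x$ is specified there, so we use the computed point $\tilde x^k$. As usual, the stopping tolerance is set to zero for the analysis.

If $g$ is $L$-Lipschitz on its domain, every $s_k\ge(L+\beta)/\theta$ satisfies (5). A bounded choice of $s_k$ is then always available.

## 4 Convergence

Within one iteration we omit the index $k$ and write

$$p=y-\tilde y,\qquad r=A\tilde x-\tilde y,\qquad t=sp-\xi_y+\beta r.$$

**Lemma 4.1** We have $d=(t,r)$ and

$$(\tilde y+r,\ \tilde\lambda)\in\mathcal F,\qquad(\tilde y,\ \tilde\lambda-t)\in\mathcal G,\tag{6}$$

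$$\varphi\ge(1-\theta)s\|p\|^2+\beta\|r\|^2=\|v-\tilde v\|_{M_1}^2.\tag{7}$$

**Proof** Since $A\tilde x-y=r-p$, we have $v-\tilde v=(p,\beta(r-p))$. Substitution gives $d=(t,r)$ and the equality in (7).

The first inclusion in (6) is (4). The bracket in Step 3 equals $g(\tilde y)+\tilde\lambda-t+sp$, so the second inclusion follows from (3).

Finally, $\varphi=p^Tt+\beta(r-p)^Tr=s\|p\|^2-p^T\xi_y+\beta\|r\|^2$, and (5) gives (7). ∎

If the method stops, then $p=r=t=0$, and $(\tilde x,\tilde y,\tilde\lambda)$ solves (2). Otherwise $\varphi>0$ by (7), so $d\ne0$ and Step 5 is well defined.

**Theorem 4.2** Let Assumptions 1–3 hold, and let $w^k=(x^k,v^k)$ be generated by Algorithm 3.1.

(i) At every correction step and for every $v^*\in V^*$,

$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-\gamma(2-\gamma)\alpha_k^*\delta_1\|v^k-\tilde v^k\|^2.$$

(ii) If the method does not stop and $\{s_k\}$ is bounded, then $v^k$, $\tilde v^k$ and $(A\tilde x^k,\tilde\lambda^k)$ converge to a common point $v^\infty\in V^*$.

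(iii) If, in addition, the solution of (4) is always unique, then $w^k$ converges to a point of $W^*$.

**Proof** (i) The point $v^*$ lies in both $\mathcal F$ and $\mathcal G$, so (6) and Lemma 2.1 give

$$(\tilde y-y^*+r)^T(\tilde\lambda-\lambda^*)\ \ge\ 0\ \ge\ (\tilde y-y^*)^T(\tilde\lambda-\lambda^*-t).$$

The left side minus the right side is $(\tilde v-v^*)^Td$. Therefore $(v-v^*)^Td\ge\varphi$. As $\alpha^*\|d\|^2=\varphi$, we obtain

$$\|v^k-v^*\|^2-\|v^{k+1}-v^*\|^2=\gamma\alpha^*\big[2(v-v^*)^Td-\gamma\varphi\big]\ge\gamma(2-\gamma)\alpha^*\varphi.\tag{8}$$

By (7), $\varphi\ge\delta_1\|v-\tilde v\|^2$, which proves (i).

(ii) By (5), $\|d\|\le2s\|p\|+(\beta+1)\|r\|$. Since $s_k$ is bounded, (7) gives $\|d\|^2\le C\varphi$ with $C$ independent of $k$. In other words, $\alpha^*\ge1/C$. Summing (8) now shows that $\varphi\to0$, and hence $(t,r)=d\to0$. Also $p\to0$, by (7) and

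$$\beta\|p\|^2\le p^T\xi_y\le s\|p\|^2,\tag{9}$$

which follows from the monotonicity of $g$ and (5).

Thus $\tilde v^k$ and both points in (6) differ from $v^k$ by vectors tending to zero. By (8), $\{v^k\}$ is bounded and has a cluster point $v^\infty$. The two sets are closed, so $v^\infty\in\mathcal F\cap\mathcal G=V^*$. Taking $v^*=v^\infty$ in (8) shows that $\|v^k-v^\infty\|$ is nonincreasing, so it tends to zero.

(iii) Choose $x^\infty$ with $(x^\infty,v^\infty)\in W^*$. By (ii), $A\tilde x^k\to Ax^\infty$. This already finishes the proof when $A$ has full column rank.

For general $A$, suppose that $\|\tilde x^k-x^\infty\|\ge\eta>0$ for infinitely many $k$. For these $k$, take the point of the segment $[x^\infty,\tilde x^k]$ at distance $\eta$ from $x^\infty$, and let $z$ be a cluster point of the points so obtained. Then $z\in X$, $Az=y^\infty$ and $z\ne x^\infty$.

Put $h(x)=f(x)-A^T\lambda^\infty$. For each $x\in X$, the monotonicity of $f$, together with (2) and (4), gives

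$$(x-x^\infty)^Th(x)\ge0,\qquad(x-\tilde x^k)^Th(x)\ge(Ax-A\tilde x^k)^T(\tilde\lambda^k-\lambda^\infty)\to0.$$

Taking convex combinations and passing to the limit yields $(x-z)^Th(x)\ge0$. Following Minty, replace $x$ by $z+\tau(x-z)$, divide by $\tau$ and let $\tau\downarrow0$. This gives $(x-z)^Th(z)\ge0$ for all $x\in X$. So $z$ and $x^\infty$ are distinct solutions of (4) at $v^\infty$, a contradiction. ∎

Part (iii) is a direct form of the familiar fact that a maximal monotone map on $\mathbf R^n$ is continuous wherever it is single-valued; see [15, Chapter 12].

**Remark 4.3** Part (i) uses only the monotonicity of $f$ on $X$ and of $g$ on $Y$. Monotonicity of $g$ outside $Y$ enters only in (9), and it is unnecessary if $\inf_k s_k>0$.

**Remark 4.4** For the convergence of $v^k$ in (ii) and of $w^k$ in (iii), one bounded subsequence of $\{s_k\}$ is enough. Running the proof of (ii) along it gives $v^k\to v^\infty\in V^*$ for the whole sequence. Lemma 2.1, applied to $(A\tilde x^k,\tilde\lambda^k)$ and $v^\infty$, then yields

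$$\beta\|A\tilde x^k-y^\infty\|\le\|\lambda^k-\lambda^\infty+\beta(y^k-y^\infty)\|\to0.$$

Hence $\tilde\lambda^k\to\lambda^\infty$, and the proof of (iii) is unchanged. The only parameter sequences excluded are therefore those with $s_k\to\infty$.

## 5 Numerical examples

Both examples can be computed exactly and satisfy all the hypotheses of [4]. They start from the problem

$$\min\{\tfrac12x^2+y\mid x=y,\ x,y\in\mathbf R\},$$

for which $W^*=\{(-1,-1,-1)\}$. Take $\beta=\gamma=1$ and $\theta=\frac12$. Then

$$\tilde x=\tilde\lambda=\frac{y+\lambda}2,\qquad\xi_y=p=\frac{1+y}s,$$

so (5) holds for every $s\ge2$. Whenever $r=0$ and $p\neq0$, we have $d=(t,0)$ and $\varphi=pt$, so Step 5 gives $v^{k+1}=(\tilde y^k,\lambda^k)$.

**Example 5.1** (Unbounded parameters) Let $v^0=(1,0)$ and $s_k=2+2^{k+1}$. If $v^k=(2^{-k},0)$, then $\tilde x^k=\tilde y^k=2^{-k-1}$. Thus $r=0$ and $v^{k+1}=(2^{-k-1},0)$. By induction $w^k\to(0,0,0)$, and $x=y=0$ is not optimal.

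**Example 5.2** (Nonunique subproblem) Let $s_k=2$ and $v^0=(0,-1)$. The same induction gives $v^k=(2^{-k}-1,-1)$. Now append to $x$ a second coordinate that appears in neither the objective nor the constraint, so that $X=\mathbf R^2$ and $A=(1,0)$. The sequence $\{v^k\}$ is unaffected, but Step 1 may return $(-1)^k$ in the new coordinate. Then $\{w^k\}$ diverges.

## 6 Conclusions

Each prediction of Algorithm 3.1 produces one point of $\mathcal F$ and one point of $\mathcal G$, and the search direction records the gap between them. Comparing the two points with a solution proves the contraction inequality of [4]. Under Assumptions 1–3 and with bounded proximal parameters, the gap tends to zero and $(y^k,\lambda^k)$ converges to a point of $V^*$. The full iterate converges to a solution when the exact subproblem is also uniquely solvable.
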